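# A maximum principle for locally parametric density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally parametric density estimator fits a model in a kernel window around each point and reports the fitted value at that point only. This paper gives a finite-sample theory for such estimators that needs no smoothness or identifiability, and shows that the kernel decides whether such a theory is possible.

Take the Laplace kernel, and average over a tempered local likelihood instead of maximising it. For any density on $[0,1]$, any family of $M\ge2$ densities, any bandwidth $h$ and any sample size $n$, the squared Hellinger risk is at most the integrated local Kullback–Leibler distance to the model plus $6\{1+1/(2h)\}(2+\log M)^{3/2}/n$. A penalised choice of $h$ from a grid attains the smallest of these bounds. The exponent $3/2$ cannot be lowered for this estimator. Under Poisson sampling and boundedness conditions, similar inequalities hold for Kullback–Leibler risk, and for the unmodified Hjort–Jones estimator in log-linear models.

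We also characterise, in every dimension, the symmetric kernels for which the limiting local fit is always within a given factor of the best parametric fit in Kullback–Leibler distance. The factor is one exactly for geometrically infinitely divisible kernels. There is no finite factor for the normal, Epanechnikov, biweight or uniform kernel, or for any bounded kernel in two or more dimensions.

**Key words:** *bandwidth selection, geometric infinite divisibility, Laplace kernel, local likelihood, maximum principle, oracle inequality, semiparametric estimation*

## 1. Introduction and summary

Let $X_1,\dots,X_n$ be independent with density $f$, and let $f_\theta$ be a parametric family which need not contain $f$. Hjort and Jones (1996) maximise
$$
n^{-1}\sum_{i=1}^nK_h(X_i-x)\log f_\theta(X_i)-\int K_h(t-x)f_\theta(t)\,dt \tag{1.1}
$$
at each $x$, obtaining $\hat\theta(x)$, and estimate $f(x)$ by
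$$
\hat f_{\rm HJ}(x)=f_{\hat\theta(x)}(x). \tag{1.2}
$$
They propose this as a bridge from parametric estimation, at $h=\infty$, to nonparametric estimation, at small $h$. In their account the error is governed by the local distance from $f$ to the model and by the number of parameters. They support this with expansions in smooth models, and with the observation that $\hat\theta(x)$ aims at the minimiser of a kernel-weighted Kullback–Leibler distance.

That observation leaves a gap. The fit at $x$ is accurate on average over its window, but (1.2) uses it only at the centre. Every fit might be poor exactly where it is used. Taylor expansion rules this out for regular models and small $h$. We ask whether the bridge holds for all models, all bandwidths and all sample sizes.

**1.1. Main results.** For non-negative integrable $q$, write
$$
D(f,q)=\int\{f\log(f/q)-f+q\},\qquad H^2(f,q)=\int(\sqrt f-\sqrt q)^2 .
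$$
Consider data on $[0,1]$ and the Laplace weights $e^{-|t-x|/h}$. Let $B$ be the local Kullback–Leibler distance from $f$ to the model, integrated over window centres as in (2.3). It never exceeds $\inf_\theta D(f,f_\theta)$. Let $N=1+1/(2h)$, the effective number of windows.

In Section 3 we replace maximisation in (1.2) by averaging. For any family with $M\ge2$ members and any $f$, we prove
$$
{\rm E}\,H^2(f,\hat f)\le B+6N(2+\log M)^{3/2}/n . \tag{1.3}
$$
The bandwidth may be chosen from a grid by the data at no further cost. Examples show that the averaging is needed and that the exponent is exact.

Section 4 treats Kullback–Leibler risk, for Poisson samples and families with bounded likelihood ratios. For linear and log-linear models on a compact convex set of $p$ parameters, the bound is $B$ plus a multiple of $pN/n$. In the log-linear case it also holds for (1.2) itself, provided $f$ is bounded relative to the model.

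Section 5 determines which kernels permit an inequality of this kind in the limit of infinite data. Every kernel that is twice continuously differentiable near the origin fails. With such a kernel $f$ can be arbitrarily close to the model while the local estimator stays a fixed distance from $f$. Section 6 covers rates, multivariate data, varying bandwidths and regression.

**1.2. Related work.** Loader (1996) introduced (1.1) independently for log-polynomial models. Asymptotic theory for smooth models was continued by Eguchi and Copas (1998), Park, Kim and Jones (2002) and Strähl, Ziegel and Dümbgen (2018). Finite-sample results for particular local models include Polzehl and Spokoiny (2006), Dovgal (2016) and Bertin and Klutchnikoff (2026). Banerjee and Sarkar (2026) give an oracle inequality for neural networks fitted in nearest-neighbour windows. The averaged estimator is a tempered form of the local Bayes estimator of Hjort (1996).

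General oracle inequalities are known for other constructions, such as piecewise parametric estimators on selected partitions; see Baraud, Birgé and Sart (2017). The rates in Section 6 are therefore not new as rates. What we have not seen before is a model-free inequality for a moving-window estimator evaluated at its centre, or a description of the kernels that allow one.

Several ingredients are borrowed. The exponential inequality in Section 3 follows Barron and Cover (1991) and Zhang (2006), and the switching prior is the fixed-share device of Herbster and Warmuth (1998). Lemma 2 is a version of the argument for Gibbs estimators in Catoni (2004); compare Leung and Barron (2006). The maximum principle is related to Hopf's (1954) maximal lemma and to the "be the leader" lemma of Kalai and Vempala (2005). Theorem 4 is in the spirit of Hunt's (1957) characterisation of potential kernels.

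## 2. Local likelihood with the Laplace kernel

**2.1. The estimator.** Let the observations lie in any space $\mathcal X$ with a $\sigma$-finite measure $dt$. A *location map* is a measurable function $\tau:\mathcal X\to[0,T]$, where $0\le T<\infty$. For $y\in[0,T]$ put
$$
\kappa_y(t)=e^{-|\tau(t)-y|},\qquad m(dy)=\tfrac12\{\delta_0(dy)+dy+\delta_T(dy)\},\qquad N=m[0,T]=1+\tfrac12T .
$$
The basic case is $\mathcal X=[0,1]$, $\tau(t)=t/h$ and $T=1/h$. The case $T=0$ is global parametric estimation.

The members $f_\theta$ of the model are non-negative integrable functions, not necessarily of mass one. The local log-likelihood is
$$
L_n(y,\theta)=n^{-1}\sum_i\kappa_y(X_i)\log f_\theta(X_i)-\int\kappa_yf_\theta\,dt. \tag{2.1}
$$
Given a prior $\pi$ and a number $\beta>0$, define
$$
\pi_y(d\theta)\propto\exp\{\beta nL_n(y,\theta)\}\,\pi(d\theta),\qquad
\hat f(x)=\int f_\theta(x)\,\pi_{\tau(x)}(d\theta). \tag{2.2}
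$$
As in (1.2), each local fit is used only at its own centre. We write ${\rm E}_y$ and ${\rm Var}_y$ for mean and variance over $\theta$ under $\pi_y$, and ${\rm E}$ for expectation over the data.

Let $\ell_\theta=f\log(f/f_\theta)-f+f_\theta\ge0$. The local distance of Hjort and Jones, and its integrated minimum, are
$$
\Delta(y,\theta)=\int\kappa_y\ell_\theta\,dt,\qquad B=\int\inf_\theta\Delta(y,\theta)\,m(dy). \tag{2.3}
$$

**2.2. The maximum principle.** For Lipschitz $a$ and $s\in[0,T]$,
$$
\int_0^s(a+a')e^{y-s}dy=a(s)-a(0)e^{-s},\qquad
\int_s^T(a-a')e^{s-y}dy=a(s)-a(T)e^{s-T}.
$$
Average these two equations, put $s=\tau(t)$, and integrate against a finite signed measure $\Phi$ on $\mathcal X$. With $U(y)=\int\kappa_y\,d\Phi$, this gives
$$
\int a(\tau(t))\,\Phi(dt)=\int aU\,dm+\tfrac12\int_0^Ta'U'\,dy. \tag{2.4}
$$
This is the familiar reproducing property of the Laplace kernel. Taking $a=1$ shows that $\int\kappa_y(t)\,m(dy)=1$, and hence that $B\le\inf_\theta D(f,f_\theta)$.

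Now put $g_\theta=\log(f_\theta/f)$ and
$$
\Phi_\theta=\sum_ig_\theta(X_i)\delta_{X_i}-n(f_\theta-f)\,dt,\qquad U_\theta(y)=\int\kappa_y\,d\Phi_\theta .
$$
Then $U_\theta(y)$ differs from $nL_n(y,\theta)$ by a term free of $\theta$, and ${\rm E}\,U_\theta(y)=-n\Delta(y,\theta)$.

**Lemma 1.** *Suppose the measures $\Phi_\theta$ have uniformly bounded total variation. Then*
$$
\sum_i{\rm E}_{\tau(X_i)}g_\theta(X_i)-n\int(\hat f-f)\,dt
=\int{\rm E}_yU_\theta(y)\,m(dy)+\frac\beta2\int_0^T{\rm Var}_y\,U_\theta'(y)\,dy. \tag{2.5}
$$

*Proof.* The $U_\theta$ are uniformly bounded and Lipschitz. So $a(y)=(d\pi_y/d\pi)(\theta)$ is Lipschitz, with $a'=\beta a\,(U_\theta'-{\rm E}_yU_\theta')$ almost everywhere. Apply (2.4) to $a$ and $\Phi_\theta$, and integrate over $\pi$. ∎

The left side of (2.5) scores each local fit at its centre. The first term on the right scores each fit over its window. Since the last term is non-negative, the fits do at least as well in total at their centres as over their windows. The surplus grows with the speed at which the fit changes, and it will pay for the complexity of the estimator.

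## 3. Finite-sample properties for an arbitrary family

**3.1. The oracle inequality.** Let the family have $M\ge2$ members, let $\pi$ be uniform, and put
$$
\Gamma=\log M,\qquad \beta=\{8(\Gamma+2)\}^{-1/2},\qquad V=(\Gamma+2)^{3/2}.
$$
A member that vanishes at an observation receives weight zero. If all members do, set $\hat f=0$.

Let $\mathcal T$ be a countable set of location maps with $\sum_{\tau\in\mathcal T}2^{-N(\tau)}\le1$. Any single map qualifies. So do the bandwidths $h=\infty,\frac12,\frac14,\frac16,\dots$ taken together. Choose $\hat\tau\in\mathcal T$ to maximise
$$
\int\max_\theta L_n(y,\theta)\,m(dy)-6VN(\tau)/n. \tag{3.1}
$$
The maximum is attained, because the first term is at most $n^{-1}\sum_i\max_\theta\log f_\theta(X_i)$ and only finitely many maps have $N$ below any given level.

**Theorem 1.** *For every such family, every density $f$ and every $n$, the estimator (2.2) based on $\hat\tau$ satisfies*
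$$
{\rm E}\,H^2(f,\hat f)\le\inf_{\tau\in\mathcal T}\{B(\tau)+6VN(\tau)/n\}. \tag{3.2}
$$

*Proof.* We may assume that some $D(f,f_\theta)$ is finite, since otherwise every $B(\tau)$ is infinite. Almost surely some member is then positive at all observations, and Lemma 1 applies to the members with this property. Fix $\tau$ with $T>0$ for the first three steps.

*Step 1: an exponential inequality for parameter paths.* For a fixed non-negative integrable $q$, let
$$
S(q)=\sum_i\log\frac{q(X_i)}{f(X_i)}-n\int(q-f)+nH^2(f,q).
$$
With $b=\int\sqrt{qf}$ we have ${\rm E}\,e^{S(q)/2}=b^ne^{n(1-b)}\le1$.

Let $J>\beta T$ be an integer and put $y_j=jT/J$. A path $\vartheta=(\theta_0,\dots,\theta_J)$ defines a function $q_\vartheta$, equal to $f_{\theta_j}(t)$ when $y_j\le\tau(t)<y_{j+1}$. Let $P$ be the law of the chain that starts uniformly and at each step redraws its state uniformly with probability $\alpha=\beta T/J$. Then $Z_J=\sum_\vartheta P(\vartheta)e^{S(q_\vartheta)/2}$ has mean at most one. By Jensen's inequality, every law $Q$ on paths satisfies
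$$
\sum_\vartheta Q(\vartheta)S(q_\vartheta)\le2\,{\rm KL}(Q,P)+2\log Z_J, \tag{3.3}
$$
where KL denotes relative entropy. Here $Q$ may depend on the data.

*Step 2: a path that follows the local fits.* Let $Q$ be the chain that starts from $\pi_0$ and, at step $j$, leaves the state $\theta$ with probability
$$
\rho_j(\theta)=\{1-\pi_{y_{j+1}}(\theta)/\pi_{y_j}(\theta)\}_+ .
$$
On leaving, it moves to a state drawn in proportion to $(\pi_{y_{j+1}}-\pi_{y_j})_+$. Its $j$th marginal is $\pi_{y_j}$.

Under $P$, staying has probability at least $1-\alpha$ and each move has probability $\alpha/M$. The chain rule for relative entropy gives
$$
{\rm KL}(Q,P)\le\Gamma-J\log(1-\alpha)+\sum_{j<J}\sum_\theta\pi_{y_j}(\theta)\,\rho_j(\theta)\log\frac{M\rho_j(\theta)}{\alpha}.
$$
Since $\log z\le z/8+1.1$ for $z>0$,
$$
2z(\Gamma+\log z)\le\tfrac12z^2+4(\Gamma+1.1)^2 .
$$
We use this with $z=\rho_j(\theta)/\alpha$. Also $\rho_j(\theta)\le|\log\pi_{y_{j+1}}(\theta)-\log\pi_{y_j}(\theta)|$, so the Cauchy–Schwarz inequality yields
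$$
\rho_j(\theta)^2\le\alpha\beta\int_{y_j}^{y_{j+1}}(U_\theta'-{\rm E}_yU_\theta')^2\,dy .
$$
Finally $-2J\log(1-\alpha)\to2\beta T$, and $4(\Gamma+1.1)^2+2\le4(\Gamma+2)^2$. As $\pi_y$ is uniformly continuous in $y$, these facts give
$$
\limsup_{J\to\infty}2\,{\rm KL}(Q,P)\le2\Gamma+4\beta T(\Gamma+2)^2+\frac\beta2\int_0^T{\rm Var}_yU_\theta'\,dy. \tag{3.4}
$$

*Step 3: cancellation.* As $J\to\infty$, the left side of (3.3) tends to the left side of (2.5) plus
$$
n\int{\rm E}_{\tau(t)}\{f_\theta(t)^{1/2}-f(t)^{1/2}\}^2dt .
$$
By convexity this last quantity is at least $nH^2(f,\hat f)$. The variance terms in (2.5) and (3.4) cancel. Moreover, since $\pi_y$ has entropy at most $\Gamma$,
$$
\beta\,{\rm E}_yU_\theta\ge\log\sum_\theta e^{\beta U_\theta}-\Gamma\ge\beta\max_\theta U_\theta-\Gamma .
$$
Put $W_\tau=-\int\max_\theta U_\theta\,dm$ and $Z_\tau=\liminf_JZ_J$. We obtain
$$
\begin{aligned}
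nH^2(f,\hat f)&\le W_\tau+N\Gamma/\beta+2\Gamma+4\beta T(\Gamma+2)^2+2\log Z_\tau\\
&\le W_\tau+\sqrt{32}\,VN+2\log Z_\tau .
\end{aligned} \tag{3.5}
$$
Fatou's lemma gives ${\rm E}Z_\tau\le1$. For $T=0$ the same bound follows from (3.3) with constant paths.

*Step 4: selection.* Put $Z=\sum_\tau2^{-N(\tau)}Z_\tau$, so that ${\rm E}Z\le1$. Since $V>4.4$, we have $\sqrt{32}\,V+2\log2\le6V$. Hence, for all $\tau$ simultaneously, the right side of (3.5) is at most
$$
W_\tau+6VN(\tau)+2\log Z .
$$
Because $\int\kappa_y(t)\,m(dy)=1$,
$$
W_\tau=-n\int\max_\theta L_n(y,\theta)\,m(dy)+\sum_i\log f(X_i)-n .
$$
So $\hat\tau$ minimises $W_\tau+6VN(\tau)$, and its loss is bounded by the expression for any fixed $\tau$. Take expectations, using ${\rm E}W_\tau\le nB(\tau)$ and ${\rm E}\log Z\le0$. ∎

**3.2. Averaging is needed.** Let $f$ be uniform on $[0,1]$, and divide the interval into $M=2n$ equal bins $I_j$. Take the densities $f_j=c(1-\frac12{\bf 1}_{I_j})$, where $c=\{1-1/(2M)\}^{-1}\le4/3$. Apart from a term free of $j$, (1.1) equals
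$$
\frac c2\int_{I_j}K_h(t-x)\,dt-\frac{\log2}n\sum_{X_i\in I_j}K_h(X_i-x).
$$
Suppose $K$ is symmetric and strictly decreasing away from zero, as the Laplace kernel is. If $x$ is interior to an empty bin, that bin is the unique maximiser. Thus $\hat f_{\rm HJ}\le2/3$ on at least half of the interval, and $H^2(f,\hat f_{\rm HJ})\ge1/60$ for every sample and every finite $h$.

In this example $B\le D(f,f_j)\le1/n$, so the averaged estimator has risk $O(N(\log n)^{3/2}/n)$.

**3.3. The exponent is exact.** No other choice of $\beta$ improves the power of $\log M$.

**Proposition 1.** *Let $f$ be uniform on $[0,1]$, let $h=1$, and let $\Gamma=\log M\ge4$. For all sufficiently large $n$ and every $\beta>0$, there is a family of $M+1$ members, one of which is $f$, such that (2.2) with uniform prior has ${\rm E}\,H^2(f,\hat f)\ge\Gamma^{3/2}/(1000n)$.*

*Proof.* Suppose first that $\beta\le\Gamma^{-1/2}$. Let the other $M$ members all equal the constant $1+\delta$, where $\delta>0$ and $n\delta^2=\Gamma^{3/2}$. Their common $U(x)$ has mean at least $-\frac12\Gamma^{3/2}$ and variance at most $\Gamma^{3/2}$. By Chebyshev's inequality, $\beta U(x)\ge-\Gamma$ with probability at least $\frac12$, and then $\hat f(x)\ge1+\delta/2$. The risk is therefore at least $\{1-o(1)\}\Gamma^{3/2}/(32n)$.

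Now suppose that $\beta>\Gamma^{-1/2}$. Define $k$ by $Me^{-k}=\Gamma^{1/2}$, so that $k\ge\Gamma/2$. Let $I_j$ be the interval of length $k/n$ with left endpoint $(j-1)/M$, and let $f_j=1-{\bf 1}_{I_j}$. Member $j$ has positive weight only if $I_j$ is empty, and then $U_j(x)=n\int_{I_j}e^{-|t-x|}dt$.

Condition on $I_j$ being empty, and let $x\in I_j$. Any other $I_l$ is empty with conditional probability at most $e^{-k}$. If it is, then $U_l(x)-U_j(x)\le-k|l-j|/(2M)$ for large $n$, because $e^{-s}<1-s/2$ on $(0,1]$. The total weight of all other members, including $f$, relative to member $j$ thus has conditional mean at most
$$
1+4Me^{-k}/(\beta k)\le9 .
$$
By Jensen's inequality, $w=\pi_x(j)$ has conditional second moment at least $1/100$. Here $\hat f(x)=1-w$, and $(1-\sqrt{1-w})^2\ge w^2/4$. Summing over the intervals, the risk is at least
$$
M(1-k/n)^n\frac{k}{400n}\ge\{1-o(1)\}\frac{\Gamma^{3/2}}{800n}.\qquad∎
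$$

## 4. Kullback–Leibler risk

With bounded likelihood ratios, the risk can be measured in the same distance as the approximation error, and the remainder becomes linear in the complexity. In this section the $X_i$ form a Poisson process with intensity $nf$, and (2.1) keeps the factor $n^{-1}$. Section 4.3 returns to fixed sample sizes.

We use Mecke's formula (Last and Penrose, 2017, Theorem 4.1). If $\mathbf X$ is the point configuration and $F$ is non-negative or integrable, then
$$
{\rm E}\sum_iF(X_i,\mathbf X)=n\int{\rm E}\,F(t,\mathbf X+\delta_t)f(t)\,dt .
$$

**4.1. General families.**

**Theorem 2.** *Let $f_\theta(t)$ be positive and jointly measurable, with $f_\theta(t)\le e^Rf_{\theta'}(t)$ for all $t,\theta,\theta'$. Put $\beta=1/(2+2R)$. For every prior, location map and density $f$,*
$$
{\rm E}\,D(f,\hat f)\le\int\inf_\rho\Big\{\int\Delta(y,\theta)\,\rho(d\theta)+\frac{2(1+R)}n{\rm KL}(\rho,\pi)\Big\}\,m(dy), \tag{4.1}
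$$
*where $\rho$ ranges over probability measures.*

*Suppose in addition that $\pi$ is uniform on a compact convex set $\Theta\subset\mathbb R^p$ with non-empty interior, and that $f_\theta$ or $\log f_\theta$ is affine in $\theta$. Then*
$$
{\rm E}\,D(f,\hat f)\le B+2(1+R)\,pN/n. \tag{4.2}
$$

We first bound the effect of one observation on its own fitted value.

**Lemma 2.** *Let $Y$ take values in an interval of length $R$, and let $\Lambda(s)=\log{\rm E}\,e^{sY}$. Then $\Lambda'(\beta)\le\Lambda(1)$ for $\beta=1/(2+2R)$.*

*Proof.* Since $|\Lambda'''|\le R\Lambda''$, the function $e^{Rs}\Lambda''(s)$ is non-decreasing. Therefore
$$
\Lambda(1)-\Lambda'(\beta)=\int_0^1({\bf 1}_{s>\beta}-s)\Lambda''(s)\,ds\ge e^{R\beta}\Lambda''(\beta)\int_0^1({\bf 1}_{s>\beta}-s)e^{-Rs}ds .
$$
The density on $[0,1]$ proportional to $e^{-Rs}$ has mean at most $\frac12$. It is bounded by $1+R$, so it gives mass at least $\frac12$ to $(\beta,1]$. The last integral is thus non-negative. ∎

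*Proof of Theorem 2.* The distances $D(f,f_\theta)$ are all finite or all infinite, and we may assume the former. Then $f\sup_\theta|g_\theta|$ and $\sup_\theta f_\theta$ have integrable majorants, which justifies the steps below.

Since $\kappa_{\tau(t)}(t)=1$, adding a point at $t$ tilts $\pi_{\tau(t)}$ by $e^{\beta g_\theta(t)}$. By Lemma 2, the tilted mean of $g_\theta(t)$ is at most $\log\{\hat f(t)/f(t)\}$. Mecke's formula now shows that the left side of (2.5) has expectation at most $-n{\rm E}D(f,\hat f)$. Dropping the variance term gives
$$
n\,{\rm E}D(f,\hat f)\le-{\rm E}\int{\rm E}_yU_\theta\,dm. \tag{4.3}
$$
The law $\pi_y$ maximises $\int U_\theta\,d\rho-{\rm KL}(\rho,\pi)/\beta$. So ${\rm E}_yU_\theta$ is at least this quantity for every fixed $\rho$. Taking expectations proves (4.1).

For (4.2) we use a standard fact about log-concave laws; compare Kalai and Vempala (2006). The function $v(\theta)=\beta\{\max_{\theta'}U_{\theta'}(y)-U_\theta(y)\}$ is convex and vanishes at some $\theta^*$. For $0<s<1$ we have $v(\theta^*+s(\theta-\theta^*))\le sv(\theta)$, and hence $\int_\Theta e^{-sv}\le s^{-p}\int_\Theta e^{-v}$. By Jensen's inequality,
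$$
(1-s)\,{\rm E}_yv\le\log{\rm E}_ye^{(1-s)v}\le-p\log s .
$$
Letting $s\to1$ gives ${\rm E}_yU_\theta\ge\max_\theta U_\theta-p/\beta$. Insert this in (4.3). ∎

**4.2. The Hjort–Jones estimator in log-linear models.** Here averaging can be dispensed with. Let $f_\theta=f_0\exp(\theta^{\mathsf T}u)$, where $f_0$ is positive and integrable. Let the $p$ components of $u$ be bounded, measurable and linearly independent modulo null sets. Let $\Theta$ be compact and convex with non-empty interior, and put $\underline f=\min_\theta f_\theta$. Then $L_n(y,\cdot)$ has a unique maximiser $\hat\theta(y)$ in $\Theta$.

**Theorem 3.** *If $f\le A\underline f$, then $\hat f_{\rm HJ}(x)=f_{\hat\theta(\tau(x))}(x)$ satisfies*
$$
{\rm E}\,D(f,\hat f_{\rm HJ})\le B+ApN/n .
$$

*Proof.* In (2.5), take the uniform prior, drop the variance term and let $\beta\to\infty$. Each $\pi_y$ converges to the point mass at $\hat\theta(y)$, so dominated convergence gives
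$$
\sum_i\log\frac{\hat f_{\rm HJ}(X_i)}{f(X_i)}-n\int(\hat f_{\rm HJ}-f)\ge\int\max_\theta U_\theta\,dm. \tag{4.4}
$$
The negative Hessian of $U_\theta(y)$ in $\theta$ is at least
$$
\Sigma(y)=n\int\kappa_y\,\underline f\,uu^{\mathsf T}dt .
$$
Adding a point at $t$ adds $\theta^{\mathsf T}u(t)$ and a constant to $U_\theta(y)$ at $y=\tau(t)$. If the maximiser moves by $e$, strong concavity of the two objectives gives $e^{\mathsf T}\Sigma(y)e\le e^{\mathsf T}u(t)$. Consequently $e^{\mathsf T}u(t)\le u(t)^{\mathsf T}\Sigma(y)^{-1}u(t)$. Mecke's formula and (4.4) yield
$$
{\rm E}D(f,\hat f_{\rm HJ})\le B+\int f(t)\,u(t)^{\mathsf T}\Sigma(\tau(t))^{-1}u(t)\,dt .
$$
Finally apply (2.4) entry by entry, with $a=\Sigma^{-1}$ and $\Phi=n\underline f\,uu^{\mathsf T}dt$:
$$
n\int\underline f\,u^{\mathsf T}\Sigma(\tau(t))^{-1}u\,dt=pN-\tfrac12\int_0^T{\rm tr}(\Sigma^{-1}\Sigma'\Sigma^{-1}\Sigma')\,dy\le pN.\qquad∎
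$$

**4.3. Fixed sample size.** Given exactly $n$ observations, draw an independent Poisson variable $n'$ with mean $n/2$. Apply either estimator to the first $\min(n',n)$ observations, with $n/2$ in place of $n$ in (2.1).

This agrees with the Poisson procedure except on an event of probability at most $2^{-n}e^{n/2}\le e^{-n/6}$. On that event the two losses differ by at most $R+e^R\int f_\theta$, for any fixed $\theta$, where $e^R$ bounds the likelihood ratios. Theorems 2 and 3 therefore hold for this version with $n/2$ in place of $n$ and the extra term $(R+e^R\int f_\theta)e^{-n/6}$.

## 5. Which kernels work?

**5.1. A characterisation.** Let $K$ be a symmetric probability density on $\mathbb R^d$ with characteristic function $\varphi_K$. By rescaling, we may take $h=1$. Consider a density $f$ and a finite family of densities with every $D(f,f_\theta)$ finite. Let $\theta_0(x)$ be any measurable minimiser of the local distance $K*\ell_\theta(x)$, and put
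$$
f_K(x)=f_{\theta_0(x)}(x).
$$
Where the minimiser is unique, this is the limit of (1.2) as $n\to\infty$.

**Theorem 4.** *For $C\ge1$ the following are equivalent.*

*(a) For all such $f$, families and minimisers, $D(f,f_K)\le C\int\min_\theta K*\ell_\theta(x)\,dx$.*

*(b) For all such $f$, families and minimisers, $D(f,f_K)\le C\min_\theta D(f,f_\theta)$.*

*(c) There are a symmetric probability measure $\nu$ and a symmetric infinitely divisible law, with characteristic functions $\varphi_\nu$ and $e^{-\psi}$, such that*
$$
\varphi_K=\frac{1+(C-1)\varphi_\nu}{C+\psi}. \tag{5.1}
$$

*Proof.* Since $\int K*\ell_\theta=D(f,f_\theta)$, (a) implies (b).

*(c) implies (a).* Let $G_\varepsilon$ be the law of a Lévy process with exponent $\psi$ at an independent exponential time of mean $\varepsilon/C$. Its characteristic function is $1/(1+\varepsilon\psi/C)$. Comparing characteristic functions shows that, for $0<\varepsilon<1$,
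$$
K=G_1*\{C^{-1}\delta_0+(1-C^{-1})\nu\},\qquad
G_1=\varepsilon G_\varepsilon+(1-\varepsilon)G_\varepsilon*G_1 .
$$
Hence $K\ge(\varepsilon/C)G_\varepsilon+(1-\varepsilon)G_\varepsilon*K$ as measures. With $b=\min_\theta K*\ell_\theta$, it follows that
$$
K*\ell_\theta\ge(\varepsilon/C)\,G_\varepsilon*\ell_\theta+(1-\varepsilon)\,G_\varepsilon*b .
$$
Put $\theta=\theta_0(x)$, integrate over $x$, and use $\int G_\varepsilon*b=\int b$. This gives
$$
\sum_\theta\int_{\{\theta_0=\theta\}}G_\varepsilon*\ell_\theta\,dx\le C\int b\,dx .
$$
As $\varepsilon\to0$ we have $G_\varepsilon*\ell_\theta\to\ell_\theta$ in $L^1$, so the left side tends to $D(f,f_K)$.

*(b) implies (c), first part.* We show that every bounded, uniformly continuous $\ell\ge0$ satisfies
$$
K*\ell\ \text{ is minimised at }0\quad\Longrightarrow\quad\ell(0)\le C\,K*\ell(0). \tag{5.2}
$$
Let $\gamma$ be the standard normal density, and put $\ell^\circ=\sup(K*\gamma)-K*\gamma\ge0$. Fourier inversion gives
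$$
K*\ell^\circ(y)-K*\ell^\circ(0)=(2\pi)^{-d}\!\int(1-\cos\omega^{\mathsf T}y)\,\varphi_K(\omega)^2e^{-|\omega|^2/2}d\omega\ge c_0\min(1,|y|^2) \tag{5.3}
$$
for some $c_0>0$. We may add an arbitrarily small multiple of $\ell^\circ$ to $\ell$. So it suffices to prove (5.2) when $K*\ell(y)-K*\ell(0)\ge c\min(1,|y|^2)$ for some $c>0$. Fix $0<\delta<1$ and put $\eta=c\delta^2$.

Let $f$ be uniform on a large cube $\Omega$. For any bounded measurable $\lambda\ge0$, there is a density $q$ on $\Omega$ with
$$
f\log(f/q)-f+q=f\lambda .
$$
To see this, let $r_-(t)\le1\le r_+(t)$ be the roots of $r-1-\log r=\lambda(t)$. Take $q=fr_+$ where $t_1<s$ and $q=fr_-$ elsewhere. By continuity, some $s$ makes $\int q=1$.

Form a family from the functions $\lambda=\ell(\cdot-\theta)$, with $\theta$ in a finite grid in $\Omega$, together with one member having constant $\lambda=K*\ell(0)+\eta$. Then $\min_\theta D(f,f_\theta)\le K*\ell(0)+\eta$.

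Call $x\in\Omega$ interior if its distance from the boundary exceeds $r_0$. We choose $r_0$, independently of $\Omega$, so that at interior points $|\Omega|$ times the local distance of each member lies in $[K*\lambda(x)-\eta/4,\,K*\lambda(x)]$. For a fine grid, the nearest grid point gives a value below $K*\ell(0)+\eta/4$. The constant member, and every $\theta$ with $|x-\theta|\ge\delta$, give at least $K*\ell(0)+3\eta/4$.

So $|x-\theta_0(x)|<\delta$ at all interior points, and
$$
D(f,f_K)\ge\{1-o(1)\}\inf_{|y|\le\delta}\ell(y)
$$
as $\Omega$ grows. Apply (b) and let $\delta\to0$ to obtain (5.2).

*Second part.* Give the real even functions of $\omega\in\mathbb R^d$ the topology of pointwise convergence. Let $\mathcal C$ be the convex cone generated by the functions
$$
\cos\omega^{\mathsf T}y\quad\text{and}\quad\varphi_K(\omega)(\cos\omega^{\mathsf T}y-1),\qquad y\in\mathbb R^d .
$$
A continuous linear functional has the form $F\mapsto\sum_jc_jF(\omega_j)$, a finite sum. Associate with it the function $\ell(t)=\sum_jc_j\cos\omega_j^{\mathsf T}t$. The functional is non-negative on $\mathcal C$ exactly when $\ell\ge0$ and $K*\ell$ is minimised at zero. By (5.2) it is then non-negative at $C\varphi_K-1$. The separation theorem places $C\varphi_K-1$ in the closure of $\mathcal C$.

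Thus there is a net with
$$
\chi_\iota-\psi_\iota\varphi_K\to C\varphi_K-1
$$
pointwise. Here $\chi_\iota$ is a non-negative combination of functions $\cos\omega^{\mathsf T}y$, and $\psi_\iota$ is a non-negative combination of functions $1-\cos\omega^{\mathsf T}y$. We have $|\chi_\iota|\le\chi_\iota(0)\to C-1$. By Tychonoff's theorem, along a subnet $\chi_\iota\to\chi$ and $\psi_\iota\to\psi$ pointwise, where $\psi$ takes values in $[0,\infty]$.

Near the origin $\varphi_K>0$, so $\psi$ is finite there. Each $\psi_\iota^{1/2}$ is subadditive, so $\psi$ is finite everywhere, and
$$
(C+\psi)\varphi_K=1+\chi .
$$
Near the origin this gives $0\le\psi\le C/\varphi_K-C$ and $C\varphi_K-1\le\chi\le C-1$. Both functions are therefore continuous at zero.

As pointwise limits, $\chi$ and all the $e^{-s\psi}$ with $s>0$ are positive definite. By Bochner's theorem $\chi=(C-1)\varphi_\nu$ for a symmetric probability measure $\nu$, and $e^{-\psi}$ is an infinitely divisible characteristic function. ∎

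**5.2. Consequences.** For $C=1$, (5.1) reads $\varphi_K=1/(1+\psi)$. These are the symmetric geometrically infinitely divisible laws of Klebanov, Maniya and Melamed (1984). They are thus exactly the symmetric kernels for which localising never worsens the parametric approximation. The kernel with $\varphi_K=1/(1+|\omega|^2)$ qualifies in every dimension, and for $d=1$ it is the Laplace kernel.

**Corollary 1.** *Statement (b) fails for every finite $C$ in each of the following cases:*

*(i) $d\ge2$ and $K$ is bounded;*

*(ii) $K$ is twice continuously differentiable near the origin.*

*In case (ii), let $f$ be uniform on $[0,1]^d$. For every $\varepsilon>0$ there are a bandwidth and a finite family of densities on the cube, with values in $[1/20,5]$, such that*
$$
\min_\theta D(f,f_\theta)\le\varepsilon\qquad\text{and}\qquad\liminf_{n\to\infty}{\rm E}\,H^2(f,\hat f)\ge1/6 .
$$
*Here $\hat f$ is either (1.2) or its averaged version with kernel $K$, uniform prior and any fixed $\beta>0$.*

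*Proof.* (i) Under (5.1) we have $K\ge G_1/C$, so $G_1$ has a bounded density. Its characteristic function is non-negative and must therefore be integrable. But $\psi(\omega)\le c(1+|\omega|^2)$ for some $c$, which rules this out when $d\ge2$.

(ii) Let $s_w(t)=(1-|t|/w)_+$. The function $K*s_w$ is even and non-negative. On a fixed neighbourhood of zero, it and its second derivatives are $O(w^d)$ as $w\to0$. Hence, for some $c_1>0$,
$$
K*s_w(y)-K*s_w(0)\ge-c_1w^d\min(1,|y|^2).
$$
Put $\ell=s_w+2(c_1/c_0)w^d\ell^\circ$. By (5.3), $K*\ell$ is minimised at zero. Also $\ell(0)\ge1$ and $K*\ell(0)=O(w^d)$. This contradicts (5.2) for small $w$.

For the last assertion, use this $\ell$ and $\delta=w/2$ in the construction of Section 5.1, and rescale $\Omega$ to the unit cube. Add a constant from $[0,\eta/4]$ to the function $\lambda$ of each grid member. The selected member at an interior point $x$ still has $|x-\theta|<\delta$. By Fubini's theorem, almost every choice of constants makes it unique at almost every such point.

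For small $w$ all the $\lambda$ are at most 2, which gives the stated range of values. At interior points the selected member has $\lambda(x)\ge\frac12$, and this forces $(\sqrt{r_\pm(x)}-1)^2>\frac15$. By the law of large numbers, both estimators converge to the selected member at almost every interior point. Fatou's lemma completes the proof. ∎

The cost of the Laplace kernel in regular problems is moderate. Its value of $\sigma_K\int K^2$ is $\sqrt2/4$, against $3/(5\sqrt5)$ for the Epanechnikov kernel, so its classical efficiency is about 0.76.

## 6. Special cases

**6.1. Rates, and multi-dimensional data.** Corollary 1(i) concerns weights of the form $K(t-x)$. Location maps avoid this restriction. Let $\zeta$ map $[0,1]$ onto $[0,1]^d$ with $|\zeta(s)-\zeta(s')|\le c_d|s-s'|^{1/d}$. The identity serves for $d=1$, and Hilbert's curve for $d\ge2$. Let $\mathcal T$ consist of the maps
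$$
\tau(t)=T\min\zeta^{-1}(t),\qquad T=0,2,4,\dots
$$

**Corollary 2.** *Let $\alpha>0$ and $0\le L,\varepsilon\le1$. Suppose that for every $x\in[0,1]^d$ some member of the finite family satisfies*
$$
|\log f(t)-\log f_\theta(t)|\le L|t-x|^\alpha+\varepsilon\quad\text{for all }t .
$$
*Then the estimator of Theorem 1, which uses none of $\alpha$, $L$ and $\varepsilon$, satisfies*
$$
{\rm E}\,H^2(f,\hat f)\le c\,\big\{L^{2d/(2\alpha+d)}(V/n)^{2\alpha/(2\alpha+d)}+V/n+\varepsilon^2\big\},
$$
*where $c$ depends only on $\alpha$ and $d$.*

*Proof.* For $T>0$ and the window at $y$, use the member attached to $x=\zeta(y/T)$. Since $\ell_\theta\le\frac12fg_\theta^2e^{|g_\theta|}$,
$$
\ell_\theta(t)\le c'f(t)\big\{L^2(|\tau(t)-y|/T)^{2\alpha/d}+\varepsilon^2\big\}.
$$
Integrating against $\kappa_y(t)\,dt\,m(dy)$ gives $B\le c''(L^2T^{-2\alpha/d}+\varepsilon^2)$. In (3.2), take the smallest even $T\ge2$ exceeding $(nL^2/V)^{d/(2\alpha+d)}$. ∎

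Suppose a model has $p$ parameters in a bounded set, and $\log f_\theta(t)$ is Lipschitz in $\theta$, uniformly in $t$. Replacing it by a grid costs $\varepsilon=n^{-1/2}$, with $\log M=O(p\log n)$. This includes singular models, such as normal mixtures on the cube with bounded means and variances in a compact subset of $(0,\infty)$.

For $d=1$, $\alpha=2$ and $L=n^{-a}$ with $0<a<\frac12$, the bound is $n^{-(4+2a)/5}$ up to logarithms. This is the intermediate rate calculated in Section 8.2 of Hjort and Jones (1996), here attained with a data-driven bandwidth.

**6.2. Varying bandwidths.** For each partition of $[0,1]$ into $k$ dyadic intervals, let $\tau$ start at zero and rise linearly by 6 across each interval. Then $N=1+3k$, and there are at most $4^{k-1}$ such partitions. These maps, together with $\tau=0$, satisfy $\sum2^{-N}\le1$. Criterion (3.1) can therefore select among all these locally varying bandwidths with no change in (3.2).

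**6.3. Regression.** Let an observation be a pair $(z,w)$, let $f_\theta(w\mid z)$ be conditional densities, and let $\tau$ depend on $z$ alone. Take $dt$ to be the product of the covariate distribution and the dominating measure for $w$. The integral in (2.1) is then free of $\theta$, and it contributes a constant to (3.1). So the estimator can be computed without knowing the covariate distribution.

Theorem 1 thus applies to the averaged form of local likelihood regression (Tibshirani and Hastie, 1987), for every finite family and every random design.

## 7. Conclusions

With the Laplace kernel and local averaging, the Hellinger risk of a locally parametric estimator is controlled by the local distance to the model and the size of the model, for any finite family, bandwidth and sample size. For arbitrary families, neither ingredient can simply be dropped. Maximisation can follow the noise, and a kernel that is smooth at the origin can select at each point a member that is wrong at that point.

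The counterexamples use families built for the purpose, and they do not affect the classical expansions for a fixed regular model. Theorem 1 requires a continuous family to be discretised. The sharper bounds of Section 4 require bounded likelihood ratios and a Poisson number of observations. Whether those bounds keep leading constant one at a fixed sample size, without subsampling, remains open.

## References

Banerjee, B. and Sarkar, S. (2026). Training neural networks to be locally adaptive. arXiv:2611.22198.

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae* **207**, 425–517.

Barron, A.R. and Cover, T.M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory* **37**, 1034–1054.

Bertin, K. and Klutchnikoff, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

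Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization.* Lecture Notes in Mathematics 1851. Springer, Berlin.

Dovgal, S. (2016). Towards model selection for local log-density estimation. Fisher and Wilks-type theorems. arXiv:1607.00806.

Eguchi, S. and Copas, J.B. (1998). A class of local likelihood methods and near-parametric asymptotics. *Journal of the Royal Statistical Society, Series B* **60**, 709–724.

Herbster, M. and Warmuth, M.K. (1998). Tracking the best expert. *Machine Learning* **32**, 151–178.

Hjort, N.L. (1996). Bayesian approaches to non- and semiparametric density estimation. In *Bayesian Statistics 5*. Oxford University Press. arXiv:2604.20238.

Hjort, N.L. and Jones, M.C. (1996). Locally parametric nonparametric density estimation. *Annals of Statistics* **24**, 1619–1647. arXiv:2604.18657.

Hopf, E. (1954). The general temporally discrete Markoff process. *Journal of Rational Mechanics and Analysis* **3**, 13–45.

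Hunt,G.A. (1957). Markoff processes and potentials II. *Illinois Journal of Mathematics* **1**, 316–369.

Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* **71**, 291–307.

Kalai, A. and Vempala, S. (2006). Simulated annealing for convex optimization. *Mathematics of Operations Research* **31**, 253–266.

Klebanov, L.B., Maniya, G.M. and Melamed, I.A. (1984). A problem of Zolotarev and analogs of infinitely divisible and stable distributions in a scheme for summing a random number of random variables. *Theory of Probability and its Applications* **29**, 791–794.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

Leung, G. and Barron, A.R. (2006). Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory* **52**, 3396–3410.

Loader, C.R. (1996). Local likelihood density estimation. *Annals of Statistics* **24**, 1602–1618.

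Park, B.U., Kim, W.C. and Jones, M.C. (2002). On local likelihood density estimation. *Annals of Statistics* **30**, 1480–1495.

Polzehl, J. and Spokoiny, V. (2006). Propagation-separation approach for local likelihood estimation. *Probability Theory and Related Fields* **135**, 335–362.

Strähl, C., Ziegel, J.F. and Dümbgen, L. (2018). Local estimation of a multivariate density and its derivatives. arXiv:1812.09322.

Tibshirani, R. and Hastie, T. (1987). Local likelihood estimation. *Journal of the American Statistical Association* **82**, 559–567.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics* **34**, 2180–2210.
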